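\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Cu}{C_{\mathrm u}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Zero-Error Stop-Feedback Codes\\ under a Strict Delay Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stop-feedback codes that must deliver every message without error by a deadline $L$. Such a code has an average transmission rate (ATR), measured against its mean delay, and a guaranteed rate, measured against $L$. For every discrete memoryless channel with zero-error capacity $C_0>0$, we characterize the asymptotically achievable pairs of positive rates, and also the limiting ATR with a fixed number of periodic decoding attempts. The characterization is multi-letter in general. It is single-letter when the channel law factorizes and the confusability graph is perfect, and an example in this class has a strict tradeoff. For input-symmetric channels there is no tradeoff: one sequence of codes attains $C_0$ at the deadline and the zero-undetected-error capacity on average. If such a channel also factorizes, the rate of any given zero-error block code can be guaranteed with an ATR within $O(L^{-1})$ of the Shannon capacity, for a fixed decoding period. On the pentagon channel with equiprobable noise, this holds for codes that meet Lov\'asz's bound exactly.
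\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{discrete} memoryless channel (DMC) supports every rate below its capacity $C$ if a small block error probability is tolerated. If no error is tolerated, fixed-length codes are limited to the zero-error capacity $C_0$~\cite{Shannon,Lovasz}. Between the two lies the zero-undetected-error capacity $\Cu$, for which the decoder may decline to answer with vanishing probability but may never answer wrongly~\cite{Forney,CN,BLS}.

Polyanskiy et al.~\cite{PPV} showed that variable-length feedback (VLF) codes approach $C$ quickly even when the feedback is a single stop signal. Kim, Sung, and Le-Ngoc~\cite{KSL} allowed such a code at most $l$ decoding attempts, one every $d$ symbols, and studied the largest average transmission rate (ATR),
\begin{align}\label{eq.problem}
\mathcal T_f^*(l,d,\epsilon)=\sup\frac{\log M}{d\,\E[\tau^*]}\quad\text{s.t.}\quad \Pr[W\ne\widehat W]\le\epsilon,\quad \Pr[\tau^*\le l]=1 .
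\end{align}
Here $W$ is one of $M$ messages, $\widehat W$ is its estimate, and $\tau^*$ is the number of attempts used. For fixed $d$ and $\epsilon>0$ they obtained $\mathcal T_f^*\ge C-O(L^{-1})$, where $L=dl$ is the deadline. Later work has treated a few freely placed decoding times~\cite{YKE} and the second-order term under full feedback~\cite{Yavas}.

When $\epsilon>0$, the decoder may meet the deadline by guessing. Delivery by time $L$ is certain only when $\epsilon=0$, and then $(\log M)/L$ is a \textit{guaranteed rate}. The zero-error variable-length codes of \cite{Burnashev,PPV,Chen} have unbounded delay. The closest earlier result is that of Han and Sato~\cite{HS}, extended to channels with state in \cite{KWT}. With full output feedback and $C_0>0$, they attain an ATR of $C$ with bounded delay by resending the whole message with a zero-error code after a failure. The same method with stop feedback gives an ATR of $\Cu$, but a guaranteed rate of only
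\begin{align}\label{eq.baseline}
(1/\Cu+1/C_0)^{-1}.
\end{align}
At the other extreme, a zero-error block code guarantees a rate near $C_0$ but may never be decodable early. This raises a question that we have not found in the literature: how much guaranteed rate must be given up for a high ATR?

In this paper, we answer this question to first order for every DMC with $C_0>0$ (Theorem 3). The two requirements interact only through the type of the symbols that are sent before the usual stopping time. For input-symmetric channels, the guaranteed rate $C_0$ and the ATR $\Cu$ are therefore achievable together, and $\mathcal T_f^*(l,d,0)\to\min\{\Cu,lC_0\}$ as $d\to\infty$. For factorizing channels with a perfect confusability graph, the answer is single-letter (Theorem 4). For channels that are both input-symmetric and factorizing, the $O(L^{-1})$ gap of \cite{KSL} holds at zero error, at the guaranteed rate of any given zero-error block code (Theorem 2). The general answer is multi-letter and contains $C_0$ and $\Cu$ as special cases.

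Our main achievability result is modeled on the theorem of Gargano, K\"orner, and Vaccaro~\cite{GKV} that, within a type, one code can be optimal for several graphs at once. That theorem concerns pairwise constraints on whole codewords, whereas one of our two constraints is probabilistic and concerns a prefix. We link blocks into a chain that can be decoded in either direction, as Hassani and Urbanke~\cite{HU} did for polar codes. The converse extracts a good subcode, in the spirit of Ahlswede and Dueck~\cite{AD}, by the coalition argument of \cite{KKL,BKKKL}.

We write $x^n=(x_1,\dots,x_n)$. The type of a word is its empirical distribution, and a word is $(P,\eta)$-\textit{typical} if its type is within $\eta$ of $P$ at every letter. $I(P,V)$ is the mutual information of input distribution $P$ and channel $V$. Logarithms are natural except in Section~\ref{sec.example}.

\section{Problem Statement}
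This section defines the codes, following \cite{KSL}, and the quantities in which the answer is expressed.

\textit{Channel:} The DMC has finite alphabets $\cA$ and $\mathcal B$ and law $V(y|x)$, whose smallest positive value is $v$. A word $x^n$ is \textit{consistent} with $y^n$ if $\prod_iV(y_i|x_i)>0$. A set of words is \textit{zero-error} if no output is consistent with two of them. The confusability graph $G$ joins two distinct input letters if they have a common output. We assume $C_0>0$ throughout, since otherwise no zero-error set has two words.

The channel is \textit{input-symmetric} if its symmetries act transitively on $\cA$. Here a symmetry is a pair $(\pi,\pi')$ of permutations of $\cA$ and $\mathcal B$ with $V(\pi'y|\pi x)=V(y|x)$ for all $x,y$. The channel \textit{factorizes}~\cite{CN} if there are positive functions $\phi,\psi$ with $V(y|x)=\phi(x)\psi(y)$ whenever $V(y|x)>0$.

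\textit{$(l,d)$ VLF code:} The message $W$ is uniform on $\{1,\dots,M\}$, $M\ge2$. A code consists of:
\begin{enumerate}
\item common randomness $U$, independent of $W$;
\item channel inputs $X_n=f_n(U,W)$, which do not depend on past outputs;
\item a stopping time $\tau^*\le l$ of the filtration $\sigma(U,Y^{dk})$, $k\ge0$;
\item an estimate $\widehat W=g_{\tau^*}(U,Y^{d\tau^*})$.
\end{enumerate}
Its deadline is $L=dl$ and its mean delay is $D=d\,\E[\tau^*]$. The code is zero-error if $\Pr[W\ne\widehat W]=0$. By \cite[Th.~4]{PPV}, every zero-error code satisfies
\begin{align}\label{eq.fano}
\log M\le CD .
\end{align}

Suppose that a word of a set $\cC\subseteq\cA^n$ is sent. We say that it is \textit{identified in $\cC$ at time $t$} if no other word of $\cC$ has its first $t$ symbols consistent with $Y^t$. We omit the time when $t=n$. Identification persists at later times and in subsets of $\cC$ that contain the word.

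For almost every value of $U$, a zero-error code can stop only when the sent word is identified. Its codebook is therefore a zero-error set of length $L$. Conversely, any zero-error set of length $L$ gives a zero-error $(l,d)$ code if the receiver stops at the first attempt at which the sent word is identified.

\textit{Optimization problem:} We study \eqref{eq.problem} at $\epsilon=0$ for fixed $l$ and $d\to\infty$. For fixed $d$, we call a pair $(R,T)$ of positive numbers \textit{achievable} if there are zero-error $(l,d)$ codes with $l\to\infty$ and
\begin{align*}
\liminf\frac{\log M}{L}\ge R,\qquad \liminf\frac{\log M}{D}\ge T .
\end{align*}

\textit{Capacities within a type:} Let $\rho\ge1$. This parameter will be the ratio $L/D$. Let $M_{\mathrm u}(m,P,\eta)$ be the largest size of a set of $(P,\eta)$-typical words of length $m$ in which every word is identified with probability at least $1-\eta$. Let $M_0(m,\rho,P,\eta)$ be the largest size of a zero-error set of length $\lfloor\rho m\rfloor$ in which the first $m$ symbols of every word are $(P,\eta)$-typical. Define
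\begin{align}
\Cu(P)&=\lim_{\eta\downarrow0}\limsup_{m\to\infty}\frac1m\log M_{\mathrm u}(m,P,\eta),\nonumber\\
C_0(\rho,P)&=\lim_{\eta\downarrow0}\limsup_{m\to\infty}\frac1m\log M_0(m,\rho,P,\eta),\nonumber\\
\Phi(\rho)&=\max_P\ \min\{\Cu(P),\,C_0(\rho,P)\}.\label{eq.Phi}
\end{align}
Both limits in $\eta$ are monotone, and both functions are upper semicontinuous in $P$, so the maximum is attained. There are only polynomially many types, so $\Cu=\max_P\Cu(P)$ and $C_0=\max_PC_0(1,P)=\Phi(1)$. The two terms in \eqref{eq.Phi} come from separate fixed-length problems, whose optimal codes may have nothing in common except the type $P$.

\section{Achievability Analysis}
Fix integers $m,K\ge1$ and let $n=\lfloor\rho m\rfloor$. A block of length $n$ consists of a \textit{head}, its first $m$ symbols, and a \textit{tail}, the rest. Let $\cS=\cS_1\times\cS_2$, where $\cS_1\subseteq\cA^m$ and $\cS_2\subseteq\cA^{n-m}$ are type classes. Given two labelings $\alpha,\beta:\cS\to\mathbb Z_N$, we build a code as follows.

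\textit{Codebook:} Map each sequence of blocks $(\mathbf x_1,\dots,\mathbf x_K)\in\cS^K$ to
\begin{align}\label{eq.chain}
\big(\alpha(\mathbf x_1),\ \alpha(\mathbf x_2)-\beta(\mathbf x_1),\ \dots,\ \alpha(\mathbf x_K)-\beta(\mathbf x_{K-1}),\ \beta(\mathbf x_K)\big)\in\mathbb Z_N^{K+1}.
\end{align}
The codebook is a largest set of sequences with a common image. Its size satisfies
\begin{align}\label{eq.size}
M\ge|\cS|^K/N^{K+1}.
\end{align}

\textit{Encoder:} The transmitter sends the $K$ heads and then the $K$ tails.

\textit{Decoder:} The receiver stops at the first attempt at which only one codeword is consistent with the output.

A receiver that knows block $j$ learns from \eqref{eq.chain} the $\alpha$-label of block $j+1$ and the $\beta$-label of block $j-1$. We will choose $\alpha$ so that the chain can usually be decoded forward from the heads alone. We will choose $\beta$ so that it can always be decoded backward from whole blocks. One constraint per link serves both purposes, so its rate cost is paid only once. The first lemma puts two component codes into a common type class.

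\textit{Lemma 1:} Let $\rho\ge1$ and $0<T<\Phi(\rho)$. For all large $m$ there are type classes $\cS_1,\cS_2$, a set $\cE\subseteq\cS_1$, and a zero-error set $\cZ\subseteq\cS_1\times\cS_2$ with the following properties. Both $\cE$ and $\cZ$ have at least $e^{mT}$ words, and every word of $\cE$ is identified in $\cE$ with probability at least $1-\xi_m$, where $\xi_m\to0$.

\textit{Proof:} Let $P$ attain \eqref{eq.Phi}. Choose $T'\in(T,\Phi(\rho))$ and then $\eta\in(0,1/2)$ such that
\begin{align}\label{eq.eta}
(1-2\eta)T'-\eta>(1+|\cA|\eta)T .
\end{align}
For some $m_1\ge1/\eta$ there is a set $\cE_1$ attaining $M_{\mathrm u}(m_1,P,\eta)\ge e^{m_1T'}$. For some $m_2$ there is a set $\cZ_1$ attaining $M_0(m_2,\rho,P,\eta)\ge e^{m_2T'}$. Fix these sets, and put $m'=m/(1+|\cA|\eta)$ and $k_i=\lfloor m'/m_i\rfloor$.

At most $2^{k_1}|\cE_1|^{2\eta k_1}$ members of $\cE_1^{k_1}$ differ from a given member in at most $2\eta k_1$ components. Greedy selection thus gives a subset of size at least
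\begin{align*}
2^{-k_1}|\cE_1|^{(1-2\eta)k_1}\ge\exp\{k_1m_1((1-2\eta)T'-\eta)\}
\end{align*}
in which any two members differ in more than $2\eta k_1$ components. A member consistent with the output agrees with the sent member in every component that is identified in $\cE_1$. Identification can therefore fail only if it fails in more than $2\eta k_1$ components. By Hoeffding's inequality, this has probability at most $\xi_m=e^{-2\eta^2k_1}$.

Next take the zero-error set $\cZ_1^{k_2}$, of size at least $e^{k_2m_2T'}$. Move the first $m_2$ symbols of each component to the front to form a head. The remaining symbols number at most $n-m$, and we pad them with a fixed letter to form a tail of length $n-m$.

In the first set, keep the words of the most common type. In the second, keep those with the most common pair of head and tail types. This costs only polynomial factors. Let $n_1(a)$ count the letter $a$ in a word of the first set, and let $n_2(a)$ count it in a head of the second. Both counts are at most $m'(P(a)+\eta)$, so
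\begin{align*}
\sum_{a\in\cA}\max\{n_1(a),n_2(a)\}\le m'(1+|\cA|\eta)=m .
\end{align*}
We can therefore append one fixed string to the words of the first set, and another to the heads of the second, so that all have length $m$ and the same type. Inserting common symbols affects neither identification nor the zero-error property. By \eqref{eq.eta}, both sets have at least $e^{mT}$ words for large $m$.\done

\textit{Lemma 2:} In the setting of Lemma 1, let $N=\lfloor|\cS|e^{-mT}(2+\log|\cS|)\rfloor$. There are labelings $\alpha,\beta:\cS\to\mathbb Z_N$ such that
\begin{enumerate}
\item[(a)] every $\mathbf x\in\cS$ is identified in $\alpha^{-1}(\alpha(\mathbf x))$ at time $m$ with probability at least $1-\xi_m$;
\item[(b)] every set $\beta^{-1}(b)$ is zero-error.
\end{enumerate}

\textit{Proof:} We use Ahlswede's covering argument~\cite{Ahlswede}. Permutations of the head positions and of the tail positions act transitively on $\cS$. They preserve the zero-error property and the probabilities of identification. Take $\lceil|\cS|e^{-mT}(1+\log|\cS|)\rceil$ copies of $\cZ$, permuted independently and uniformly. This number is at most $N$ because $|\cS|\ge e^{mT}$. Each copy contains a given word with probability at least $e^{mT}/|\cS|$, so all copies miss it with probability at most $e^{-1}/|\cS|$. Hence some choice of copies covers $\cS$. Let $\beta(\mathbf x)$ be the index of the first copy that contains $\mathbf x$. This gives (b).

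In the same way, at most $|\cS_1|e^{-mT}(2+\log|\cS|)$ permuted copies of $\cE$ cover $\cS_1$. Let $\alpha(\mathbf x)$ record the first copy that contains the head of $\mathbf x$, together with the entire tail of $\mathbf x$. This takes at most $N$ values. Distinct words with the same $\alpha$-label have distinct heads in one copy of $\cE$, which gives (a).\done

\textit{Theorem 1:} Let $\rho\ge1$ and $0<T<\Phi(\rho)$. For all large $t$ there is a zero-error set of length $\lfloor\rho t\rfloor$ with at least $e^{tT}$ words, in which every word is identified at time $t$ with probability $1-o(1)$, uniformly over the words.

\textit{Proof:} Choose $T_1\in(T,\Phi(\rho))$, and fix $K$ with $T_1-(\rho\log|\cA|)/K>T$. Apply Lemmas 1 and 2 with rate $T_1$ and $m=\lfloor t/K\rfloor$, and form the codebook above. By \eqref{eq.size},
\begin{align*}
\log M&\ge(K+1)mT_1-\log|\cS|-(K+1)\log(2+\log|\cS|)\\
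&\ge KmT_1-\rho m\log|\cA|-O(\log m),
\end{align*}
which exceeds $tT$ for large $t$.

Consider two distinct codewords. If $j$ is the \textit{last} block in which they differ, then \eqref{eq.chain} gives $\beta(\mathbf x_j)=\beta(\mathbf x_j')$. By Lemma 2(b), no output is consistent with both. The codebook is therefore zero-error.

If instead $j$ is the \textit{first} block in which they differ, then \eqref{eq.chain} gives $\alpha(\mathbf x_j)=\alpha(\mathbf x_j')$. Hence the sent codeword is identified at time $Km\le t$ whenever the event in Lemma 2(a) occurs in all $K$ blocks. This has probability at least $1-K\xi_m$. Finally, pad the codewords from length $Kn$ to length $\lfloor\rho t\rfloor$.\done

Theorem 1 gives no rate of convergence. For a class of channels, a tree code sent in reverse order loses no guaranteed rate and only a constant in mean delay.

\textit{Theorem 2:} Suppose that the channel is input-symmetric and factorizes. Let $\cZ$ be any zero-error set of length $n$ with $|\cZ|\ge2$. Whenever $L=dl=Kn$ for an integer $K$, there is a zero-error $(l,d)$ code with exactly $M=|\cZ|^K$ messages and
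\begin{align}\label{eq.const}
\frac{\log M}{C}\le D\le\frac{\log M}{C}+n+d+c ,
\end{align}
where $c$ depends only on the channel. For fixed $\cZ$ and $d$, its ATR is $C-O(1/L)$.

\textit{Proof:} If $V(y|x)>0$, then $\log V(y|x)=\log\phi(\pi x)+\log\psi(\pi'y)$ for every symmetry $(\pi,\pi')$. Averaging over the symmetries removes the dependence on $x$. Thus, for each $y$, the positive values of $V(y|x)$ are equal. Under the uniform input, the information density of a consistent pair is therefore
\begin{align*}
\iota(y)=\log\frac{|\cA|}{|\{x:V(y|x)>0\}|}\ge0 .
\end{align*}
The uniform input achieves capacity by symmetry, so $\E[\iota(Y)]=C>0$ and $\mu=\E[e^{-\iota(Y)}]<1$. Let $a_0$ be the largest value of $\iota(Y)$.

Write a message as $w=(w_1,\dots,w_K)\in\cZ^K$. For each $j$ and each value of $(w_{j+1},\dots,w_K)$, draw $n$ independent uniform symmetries. Block $j$ of the codeword is obtained by applying them, letter by letter, to $w_j$. The blocks are sent in the order $1,\dots,K$.

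Let $w$ be sent, let $w'\ne w$, and let $j$ be the last index with $w_j'\ne w_j$. The two codewords use the same symmetries in block $j$, so no output of that block is consistent with both. Every realization of the codebook is therefore zero-error. Moreover, $w'$ is excluded at time $kn$ if $j\le k$.

If $j>k$, the first $k$ blocks for $w'$ use random symmetries that are not used for $w$. These blocks are then uniform on $\cA^{kn}$ and independent of $Y^{kn}$. Given $Y^{kn}$, they are consistent with it with probability $e^{-\Sigma_{kn}}$, where $\Sigma_t=\sum_{i\le t}\iota(Y_i)$. The sent codeword is also uniform, so the $Y_i$ are i.i.d., and we extend them to an infinite i.i.d. sequence. By the union bound, $w$ is unidentified at time $kn$ with probability at most $q_{kn}$, where
\begin{align*}
q_t=\E[\min\{1,Me^{-\Sigma_t}\}].
\end{align*}
Let $\nu=\min\{t:\Sigma_t\ge\log M\}$. Averaged over the codebook, the mean delay is at most
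\begin{align}
d+n\sum_{k\ge0}q_{kn}&\le d+n+\sum_{t\ge0}q_t\label{eq.d1}\\
&\le d+n+\E[\nu]+\sum_{s\ge0}\mu^s\label{eq.d2}\\
&\le d+n+\frac{\log M+a_0}{C}+\frac1{1-\mu}.\label{eq.d3}
\end{align}
Here \eqref{eq.d1} holds because $q_t$ is nonincreasing, \eqref{eq.d2} uses the strong Markov property at $\nu$, and \eqref{eq.d3} uses Wald's identity as in \cite{PPV,KSL}. Some codebook does at least as well as the average. This gives the upper bound in \eqref{eq.const} with $c=a_0/C+1/(1-\mu)$. The lower bound is \eqref{eq.fano}.\done

\section{Converse Analysis}
A code with mean delay $D$ is known to stop by time $(1+\gamma)D$ only with probability $\gamma/(1+\gamma)$. The definition of $\Cu(P)$, however, requires identification with probability near one. The usual blowing-up argument~\cite{AD} does not close this gap directly, because an enlarged decoding set may contain outputs that are consistent with other codewords.

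We use the following result instead. In a product of $t$ finite probability spaces, the \textit{influence} of coordinate $i$ on an event is the probability that the other coordinates do not determine whether the event occurs. By \cite[Th.~1]{BKKKL}, there is an absolute constant $\kappa>0$ such that, for every event of probability $p$, some coordinate has influence at least
\begin{align}\label{eq.kkl}
\kappa\min\{p,1-p\}\,\frac{\log t}{t}.
\end{align}

\textit{Lemma 3:} Fix $0<\eta<1/2$. Suppose that every word of $\cC\subseteq\cA^t$ is identified in $\cC$ with probability at least $\eta$. Then there is a subset $\cC'$ with $|\cC'|\ge|\cC|e^{-o(t)}$ in which every word is identified with probability at least $1-\eta$. The $o(t)$ term depends only on $\eta$ and the channel.

\textit{Proof:} Fix $x\in\cC$, and work in the product space of outputs consistent with $x$, under the channel law given $x$. Let $F$ be the event that $x$ is identified in $\cC$. For a set $J$ of positions, let $F^J$ be the set of outputs that agree outside $J$ with some member of $F$.

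Start with $J=\emptyset$. While $\Pr[F^J]<1-\eta$, \eqref{eq.kkl} gives a position $i$ whose influence on $F^J$ is at least $\kappa\eta(\log t)/t$. Whenever the other coordinates leave membership in $F^J$ undetermined, every value of $y_i$ gives a member of $F^{J\cup\{i\}}$. In that case some value of $y_i$, of probability at least $v$, lies outside $F^J$. Adding $i$ to $J$ thus raises $\Pr[F^J]$ by at least $v\kappa\eta(\log t)/t$. The process ends with a set $J_x$ such that
\begin{align*}
\Pr[F^{J_x}]\ge1-\eta,\qquad |J_x|\le s=\frac{t}{v\kappa\eta\log t}.
\end{align*}

Classify the words of $\cC$ by $J_x$ and by their symbols on $J_x$. There are at most $|\cA|^s\sum_{i\le s}\binom ti=e^{o(t)}$ classes. Let $\cC'$ be a largest class and $J$ its set of positions.

Suppose that $x\in\cC'$ is sent and $y\in F^J$ is received. Choose $y'\in F$ that agrees with $y$ outside $J$. If $x'\in\cC'$ is consistent with $y$, then it is consistent with $y'$ outside $J$. It is also consistent with $y'$ on $J$, where it equals $x$. Since $y'\in F$, we conclude that $x'=x$.\done

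\textit{Lemma 4:} For any sequence of zero-error $(l,d)$ codes with $D\to\infty$ and $\limsup L/D\le\rho<\infty$,
\begin{align*}
\limsup\frac{\log M}{D}\le\Phi(\rho).
\end{align*}

\textit{Proof:} Pass to a subsequence along which the ATR tends to its upper limit. For each code, fix a value of $U$ for which it is error-free and has conditional mean delay at most $D$. Fix $\gamma>0$, and put $t=\lceil(1+\gamma)D\rceil$ and $\delta=\gamma/(2+2\gamma)$. Eventually $L\le\lfloor\rho t\rfloor$, and we pad the codebook to that length.

By Markov's inequality, the sent word is identified at time $t$ with probability at least $2\delta$. Hence at least $\delta M$ codewords are each identified at time $t$ with probability at least $\delta$. Their prefixes of length $t$ are distinct. Keep those with the most common prefix type, and pass to a subsequence along which this type converges to some $P$.

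Fix $\eta\in(0,\delta]$. The retained codewords form a zero-error set, and Lemma 3 applies to their prefixes. Thus, for large $t$,
\begin{align*}
\delta M(t+1)^{-|\cA|}\le\min\{M_0(t,\rho,P,\eta),\ e^{o(t)}M_{\mathrm u}(t,P,\eta)\}.
\end{align*}
Letting $t\to\infty$ and then $\eta\downarrow0$ gives $\limsup(\log M)/t\le\Phi(\rho)$. The limit of the ATR is therefore at most $(1+\gamma)\Phi(\rho)$, and $\gamma$ is arbitrary.\done

\textit{Theorem 3:} For every DMC with $C_0>0$, the following hold.
\begin{enumerate}
\item[(a)] For every fixed $l\ge1$, $\ \lim_{d\to\infty}\mathcal T_f^*(l,d,0)=\Phi(l)$.
\item[(b)] For every fixed $d\ge1$, a pair $(R,T)$ of positive numbers is achievable if and only if, for some $\rho\ge1$,
\begin{align*}
T\le\Phi(\rho)\quad\text{and}\quad R\le\Phi(\rho)/\rho .
\end{align*}
\end{enumerate}

\textit{Proof:} (a) A zero-error code with $M\ge2$ has $\tau^*\ge1$. Hence $D\ge d$ and $L/D\le l$, and Lemma 4 gives the upper bound. For any positive $T'<\Phi(l)$, Theorem 1 with $\rho=l$ and $t=d$ gives $\log M\ge dT'$ and $D=(1+o(1))d$. This proves the lower bound.

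(b) Let $0<T'<\Phi(\rho)$. Apply Theorem 1 with $t=\lfloor L/\rho\rfloor$ and pad to length $L$. Then $\log M\ge tT'$ and $D\le t+d+o(L)$, so $(T'/\rho,T')$ is achievable. A diagonal argument lets $T'$ tend to $\Phi(\rho)$.

Conversely, suppose that $(R,T)$ is achievable. By \eqref{eq.fano}, $D\ge(R-o(1))L/C$. Thus $D\to\infty$, and along a subsequence $L/D$ tends to some finite $\rho\ge1$. Lemma 4 gives $T\le\Phi(\rho)$. Multiplying the ATR by $D/L$ gives $R\le\Phi(\rho)/\rho$.\done

We now evaluate $\Phi$ for two classes of channels. K\"orner's graph entropy $H_G(P)$ is the minimum of $I(X;S)$, where $X\sim P$ and $S$ is a random independent set of $G$ that contains $X$. The entropy $H_{\bar G}(P)$ of the complement is the same minimum with cliques of $G$ in place of independent sets. If $G$ is perfect, then~\cite{CKLMS}
\begin{align}\label{eq.split}
H_G(P)+H_{\bar G}(P)=H(P)\quad\text{for all }P .
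\end{align}
In that case $\cA$ can also be partitioned into $\omega$ cliques, where $\omega$ is the independence number of $G$~\cite{Lovasz72}, so that $C_0=\log\omega$~\cite{Shannon}.

\textit{Theorem 4:} Let $C_0>0$ and $\rho\ge1$.
\begin{enumerate}
\item[(a)] If the channel is input-symmetric, then $\Phi(\rho)=\min\{\Cu,\rho C_0\}$. Hence a positive pair $(R,T)$ is achievable if and only if $R\le C_0$ and $T\le\Cu$.
\item[(b)] If the channel factorizes and $G$ is perfect, then
\begin{align}\label{eq.single}
\Phi(\rho)=\max_P\ \min\{I(P,V),\ H_{\bar G}(P)+(\rho-1)C_0\}.
\end{align}
\end{enumerate}

\textit{Proof:} (a) The upper bound is immediate from the definitions. For the lower bound, take any set of words and apply an independent uniform symmetry at each position, the same for all words. This preserves the zero-error property and all probabilities of identification. It also makes each word uniformly distributed. Let $P$ be uniform. For any $\eta>0$ and large $m$, some choice of symmetries therefore makes the first $m$ symbols of at least half the words $(P,\eta)$-typical. Thus $\Cu(P)=\Cu$ and $C_0(\rho,P)=\rho C_0$. The last claim follows from Theorem 3(b), with $\rho=\Cu/C_0$ for achievability.

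(b) We first show that $\Cu(P)=I(P,V)$, as in \cite{CN}. Fano's inequality gives the upper bound. For the lower bound, take constant-composition codes with types tending to $P$, any rate below $I(P,V)$, and vanishing error probability~\cite{CK}. By factorization, all codewords consistent with an output have the same likelihood. If there are two or more, any decoder errs with conditional probability at least $1/2$. The average probability that identification fails therefore vanishes. Discarding the worse half of the codewords makes it vanish uniformly.

It remains to show that $C_0(\rho,P)=H_{\bar G}(P)+(\rho-1)C_0$. Let $(X,S)$ attain $H_G(P)$, and fix a typical sequence $s^m$ of independent sets. Consider the words with $x_i\in s_i$ for all $i$ that are jointly typical with $s^m$. They form a zero-error set of size at least $e^{mH(X|S)-o(m)}$, and $H(X|S)=H_{\bar G}(P)$ by \eqref{eq.split}. Its product with a largest zero-error set of length $\lfloor\rho m\rfloor-m$ gives the lower bound.

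For the upper bound, let $Q$ be a channel that maps each letter to a clique containing it and attains $H_{\bar G}(P)$. Choose a word uniformly from a set attaining $M_0(m,\rho,P,\eta)$. Pass its first $m$ symbols through $Q$, and replace every other symbol by its class in a partition into $\omega$ cliques. Two words that lie in the same sequence of cliques are consistent with a common output, so the result determines the word. Hence
\begin{align*}
\log M_0(m,\rho,P,\eta)\le mI(\bar P,Q)+(\rho-1)m\log\omega ,
\end{align*}
where the average prefix type $\bar P$ is within $\eta$ of $P$. Let $m\to\infty$ and then $\eta\downarrow0$.\done

\noindent Remarks:
\begin{enumerate}
\item Theorem 4(b) covers every channel with $C_0>0$ whose bipartite input--output graph has no cycle. Such a channel factorizes~\cite{CN,BLS}. Its graph $G$ is an intersection graph of subtrees of a forest, hence chordal and perfect.
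\item Under the hypotheses of Theorem 4(b), the pair $(C_0,C)$ is achievable if and only if some capacity-achieving $P$ has $H_{\bar G}(P)=C_0$. Indeed, Theorem 3(b) requires $\Phi(\rho)\ge\max\{C,\rho C_0\}$, which by \eqref{eq.single} forces such a $P$. Given such a $P$, take $\rho=C/C_0$.
\item Theorem 3 also holds if an error probability $\epsilon\le e^{-EL}$ is allowed, for a fixed $E>\log(|\cA|/v)$. To see this, note that $\epsilon\le1/2$ forces $M\le2|\cA|^L$. A value of $U$ that is not error-free has error probability at least $v^L/M$. The error-free values of $U$ thus have probability $1-o(1)$, and one of them has mean delay at most $(1+o(1))D$.
\end{enumerate}

\section{Illustrative Results}\label{sec.example}
Rates and logarithms in this section are in bits, and $h$ is the binary entropy function.

\textit{Pentagon channel:} Let $Y=X+Z\bmod5$, with $Z$ uniform on $\{0,1\}$. Then $C=\log(5/2)\approx1.322$. A zero-error set of length $L$ has at most $5^{L/2}$ words~\cite{Lovasz}, and powers of Shannon's code $\cZ=\{(u,2u):u\in\mathbb Z_5\}$ attain this bound. Thus $C_0\approx1.161$.

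These powers can never be decoded early, in any order of transmission, because one missing symbol leaves at least two candidates. Their ATR is $1.161$. Resending after a failure raises the ATR to $1.322$, but by \eqref{eq.baseline} it lowers the guaranteed rate to $0.618$. Theorem 2 applies with $n=2$ and $c=8/3$. For $d=1$ and every even $L$, it gives a zero-error code with
\begin{align*}
M=5^{L/2},\qquad \frac{\log M}{C}\le D<\frac{\log M}{C}+6 .
\end{align*}
This code has the largest possible size for its deadline, and its mean delay is within six symbols of the least possible for its size. If the two noise values have unequal probabilities, or if $5$ is replaced by a larger modulus, Theorem 4(a) still shows that $(C_0,\Cu)$ is achievable. The values of $C_0$ and $\Cu$ are not needed for this conclusion.

\textit{A channel with a strict tradeoff:} Let $\cA=\{0,1,2\}$ and $\mathcal B=\{0,1,2,a,b\}$, with
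\begin{align*}
V(x|x)=\tfrac12\ \ (x\in\cA),\qquad V(a|0)=V(b|2)=\tfrac12,\qquad V(a|1)=V(b|1)=\tfrac14 .
\end{align*}
The input--output graph is a tree, $G$ is the path $0$--$1$--$2$, and $C_0=1$. Both terms in \eqref{eq.single} are concave in $P$ and invariant under exchanging $0$ and $2$. We may therefore take $P(1)=p$ and $P(0)=P(2)$. Then $I(P,V)=1-p+h(p)/2$ and $H_{\bar G}(P)=1-p$, so
\begin{align*}
\Phi(\rho)=\max_{0\le p\le1}\big[1-p+\min\{h(p)/2,\ \rho-1\}\big].
\end{align*}
The mutual information is largest at $p=1/5$. The optimal pairs are obtained at $\rho=1+h(p)/2$, and they are
\begin{align}\label{eq.curve}
T=1-p+\frac{h(p)}2,\qquad R=1-\frac{p}{1+h(p)/2},\qquad 0\le p\le\frac15 .
\end{align}
Table~\ref{tab} lists some values. Using the letter $1$ raises the ATR, but this letter is confusable with both others and contributes nothing to the guaranteed rate. At $R=C_0$, stop feedback gives no first-order gain in ATR. At $T=C$, the best guaranteed rate is $0.853$, compared with $0.537$ from \eqref{eq.baseline}.

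\begin{table}[h]
\centering
\caption{Optimal rate pairs \eqref{eq.curve} for the three-input channel}\label{tab}
\begin{tabular}{l|ccccc}
$p$ & 0 & 0.02 & 0.05 & 0.10 & 0.20\\\hline
Deadline over mean delay, $\rho$ & 1.000 & 1.071 & 1.143 & 1.234 & 1.361\\
Guaranteed rate, $R$ & 1.000 & 0.981 & 0.956 & 0.919 & 0.853\\
ATR, $T$ & 1.000 & 1.051 & 1.093 & 1.134 & 1.161
\end{tabular}
\end{table}

\section{Conclusions}
For every DMC with $C_0>0$, we characterized the first-order tradeoff between the ATR and the guaranteed rate of zero-error stop-feedback codes. Early decoding and certain delivery by the deadline conflict only through the choice of input type. The conflict disappears for input-symmetric channels, and it has a single-letter description for factorizing channels with a perfect confusability graph. For input-symmetric factorizing channels and a fixed decoding period, the mean delay can be kept within a constant of $(\log M)/C$ at the guaranteed rate of any given zero-error block code. We have not determined the speed of convergence for other channels, or the tradeoff at error exponents below the threshold in Remark 3.

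\end{document}
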